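# The Complexity of Invariant Prediction under Correlated Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters et al. (2016) asked how to find features whose relationship with an outcome is the same in every environment. The problem is NP-hard in general. Wu et al. (2025) approach it by factorizing each environment into an upstream, an invariant and a downstream mechanism. We show that its difficulty is governed by the canonical correlation $\rho$ between the upstream and downstream shifts. For Gaussian environments with known moments, an invariant set can be found in polynomial time whenever $\rho<1$. For general distributions, we determine how many environments are needed to find an approximately invariant set with no downstream feature. The logarithm of this number has order $\log m+m\log\frac{1+\rho}{1-\rho}$, where $m$ is a dispersion parameter that is $O(\sqrt s)$ for $s$ well-conditioned invariant features. The upper bound is attained by forward selection on a fractional power of the between-environment covariance operator. In the Gaussian case, two observations per environment suffice. We assume no faithfulness and no particular form of intervention.

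## 1 Introduction

A central aim of multi-environment statistics is to separate stable predictors from those whose usefulness depends on the setting. Each environment $e$ has its own law $p_e(x,y)$ of $p$ features and an outcome. A set $S$ of features is *invariant* if $p_e(y\mid x^S)$ does not depend on $e$ (Peters et al., 2016).

Wu et al. (2025) build a Bayesian model on the resulting factorization
$$p_e(x,y)=\underbrace{p_e(x^S)}_{\text{upstream}}\;p_*(y\mid x^S)\;\underbrace{p_e(x^{-S}\mid x^S,y)}_{\text{downstream}}.\tag{1}$$
They prove that heterogeneity makes the posterior on $S$ contract quickly. However, the exact posterior enumerates feature subsets, and its variational approximation has no recovery guarantee. Their theory for many small environments also assumes that estimation bias leaves the true set optimal. Since invariance pursuit is NP-hard (Gu et al., 2025), some condition is needed before the invariant features can be computed efficiently.

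We find such a condition in the two outer factors of (1), which cancel from the posterior of Wu et al. Both factors may change arbitrarily, and their changes may be correlated. We require only that the correlation is not perfect. The covariation of the environments then points from any upstream set that is not yet invariant to another upstream feature. Appendix A compares this with earlier work.

The contributions are as follows.

1. We give a forward selection algorithm that finds an approximately invariant subset of $S$ in at most $|S|$ rounds, for general distributions and any $\rho<1$.
2. We prove a matching lower bound, which determines the logarithm of the required number of environments up to constants.
3. For Gaussian environments, we show that the algorithm needs only two observations per environment and runs in time polynomial in the size of the data.
4. With known Gaussian moments, we show that the problem is solvable in polynomial time if $\rho<1$ and is NP-hard if $\rho=1$ is allowed.

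## 2 Method

### 2.1 Data from multiple environments

Environments are drawn independently from a law $\pi$, and all variables take values in standard Borel spaces. We fix a *reference* law $q$. It is either the pooled law $\mathbb E_\pi p_e$ or one environment of positive mass, such as an observational one. A set $T\subseteq[p]$ is invariant if $p_e(y\mid x^T)=q(y\mid x^T)$ for almost every $e$.

**Assumption 1 (Invariance).** *There is an invariant set $S$ with $|S|\le s$, where $s\ge1$.*

The set $S$ need not be unique. We work in $H=L^2(q)$ and call $\delta_e=p_e/q-1$ the *shift* of environment $e$. Thus $\langle\delta_e,f\rangle=\mathbb E_{p_e}f-\mathbb E_qf$.

**Assumption 2 (Overlap).** *Almost surely, $p_e\ll q$ and $\|\delta_e\|^2\le B$.*

Let $H_T$ and $H_T^+$ be the subspaces of functions of $x^T$ and of $(x^T,y)$. Let $P_T$ and $P_T^+$ be the orthogonal projections onto them, and define
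$$C=\mathbb E_\pi[\delta_e\otimes\delta_e],\qquad R_T=P_T^+-P_T,\qquad D_j=I-P^+_{[p]\setminus\{j\}}.$$
We call $C$ the between-environment covariance operator. The number $\|D_jg\|$ measures how much a function $g$ needs feature $j$.

The functions $1+P_T\delta_e$ and $1+P_T^+\delta_e$ are the density ratios of $x^T$ and of $(x^T,y)$. So $T$ is invariant exactly when $R_T\delta_e=0$ almost surely. We measure the failure of invariance by
$$\nu(T)=\|R_TCR_T\|=\sup\big\{\mathbb E_\pi(\mathbb E_{p_e}f)^2:\ f\in H_T^+,\ \mathbb E_q[f\mid x^T]=0,\ \|f\|\le1\big\}.$$
This is the largest mean squared bias, in a new environment, of a residual of the model $q(y\mid x^T)$. It vanishes exactly on invariant sets.

### 2.2 Forward selection for inferring invariant features

Split each shift into an upstream part $u_e=P_S^+\delta_e$ and a downstream part $d_e=\delta_e-u_e$.

**Definition 1 (Coupling).** Let $\rho\in[0,1]$ be the least number such that, for all $f,g\in H$,
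$$\big|\mathbb E_\pi\langle u_e,f\rangle\langle d_e,g\rangle\big|\le\rho\,\big(\mathbb E_\pi\langle u_e,f\rangle^2\;\mathbb E_\pi\langle d_e,g\rangle^2\big)^{1/2}.$$
The *coupling* of $S$ is $\log\frac{1+\rho}{1-\rho}$.

Coupling places no limit on the relative sizes of the two parts. Section 4 bounds it for several designs.

**Definition 2 (Dispersion).** The set $S$ has *dispersion* at most $m\ge1$ if
$$\|h\|\le m\max_{j\in S\setminus T}\|D_jh\|\qquad\text{for all }T\subsetneq S\text{ and }h\in H_S\ominus H_T.$$

If $q$ has a density in $[1/K,K]$ with respect to a product probability measure, then $m=K\sqrt s$ works (Appendix B.1).

Suppose we have found a non-invariant $T\subset S$, and let $f$ be a residual whose mean varies across environments. If $\rho=0$, then $Cf$ depends only on $x^S$ and must involve a feature outside $T$. For pooled $q$, the function $Cf$ is the regression of one unit's residual on the data of another unit from the same environment.

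This argument breaks down for any $\rho>0$, because a large downstream shift can dominate $Cf$ even when it is weakly correlated with the upstream shift. The remedy is a small power of $C$. At power $\alpha$, the relative contamination is of order $\alpha$ times the coupling, whatever the sizes of the shifts.

> **Algorithm 1: tempered forward selection.**
> **Input:** an estimate $\hat C$, a tolerance $\varepsilon$, a power $\alpha$ and a ridge $\lambda$.
>
> Start from $T=\emptyset$. While the largest eigenvalue of $R_T\hat CR_T$ exceeds $\varepsilon/2$:
> 1. Let $f$ be a corresponding unit eigenvector.
> 2. Set $g=\big[(I-P_T)\hat C(I-P_T)+\lambda I\big]^\alpha f$.
> 3. Add to $T$ a feature $j\notin T$ that maximizes $\|D_jg\|$.
>
> **Output:** $\hat T=T$.

Given bounds $\tau$ on the coupling and $m$ on the dispersion, we use
$$\alpha=\frac1{4+128\tau m},\qquad\lambda=B\Big(\frac{\varepsilon}{16B}\Big)^{1/(2\alpha)}.\tag{2}$$

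### 2.3 The linear Gaussian model

For Gaussian environments the construction has a finite-dimensional version. Put $v=(1,x,y)$, $\Sigma_e=\mathbb E_{p_e}vv^\top$, $\Sigma=\mathbb E_qvv^\top$ and $\Delta_e=\Sigma_e-\Sigma$. The following assumption replaces Assumption 2.

**Assumption 3 (Gaussian environments).** *Each $p_e$ is Gaussian, and $K^{-1}I\preceq\Sigma_e\preceq KI$.*

Now $H=\mathbb R^{p+2}$ is the space of affine functions, with $\langle f,g\rangle=f^\top\Sigma g$. The subspaces $H_T$ and $H_T^+$ are spanned by $(1,x^T)$ and $(1,x^T,y)$. Let $T^+$ index the latter coordinates. The range of $R_T$ is spanned by the least squares residual $r_T=(I-P_T)y$.

Each coordinate $c$, with basis vector $\mathbf 1_c$, gives a shift and an operator:
$$\delta_e^c=\Sigma^{-1}\Delta_e\mathbf 1_c,\qquad C^c=\Sigma^{-1}G^c,\qquad G^c=\mathbb E_\pi[\Delta_e\mathbf 1_c\mathbf 1_c^\top\Delta_e].$$
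A set $T$ is invariant exactly when, almost surely,
$$(\Delta_er_T)_c=0\quad\text{for all }c\in T^+.\tag{3}$$
Indeed, (3) says that the regression coefficients and the residual variance in environment $e$ equal those under $q$.

In this model we set $\nu(T)=\max_{c\in T^+}\|R_TC^cR_T\|$. We let $\rho$ be the largest value in Definition 1 among the shifts $\delta^c_e$ with $c\in S^+$. Each round of Algorithm 1 uses the $c\in T^+$ for which $R_T\hat C^cR_T$ has the largest eigenvalue.

## 3 Theory

We first suppose, as in the basic theory of Wu et al., that $q$ and the laws of the $E$ sampled environments are available. We then treat finite samples. Proofs are in Appendix C.

**Theorem 1 (Recovery).** *Under Assumptions 1 and 2, let $S$ have coupling at most $\tau$ and dispersion at most $m$. Let $0<\varepsilon\le B$ and $0<\gamma<1$, and suppose*
$$E\ge2^{13}\,m^2\,(16B/\varepsilon)^{4+128\tau m}\,\big(1+\log(1/\gamma)\big).$$
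*Run Algorithm 1 with (2) and $\hat C=E^{-1}\sum_e\delta_e\otimes\delta_e$. With probability at least $1-\gamma$, it stops within $s$ rounds and*
$$\hat T\subseteq S,\qquad\nu(\hat T)\le\varepsilon.\tag{4}$$

The bound does not involve $p$, and it needs no minimum signal strength. If $S$ is the unique invariant set, as Wu et al. assume, then $\hat T=S$ once $\varepsilon<\min_{T\subsetneq S}\nu(T)$.

The exponent $\tau m$ cannot be improved by any method. Let $E^*(\tau,m)$ be the least $E$ for which some procedure achieves (4) with probability $3/4$ on every instance with $B=1$, coupling at most $\tau$ and dispersion at most $m$.

**Theorem 2 (Optimal number of environments).** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for each fixed $0<\varepsilon\le\varepsilon_0$.*

*(i) For all $\tau\ge0$ and $m\ge24$, with constants depending only on $\varepsilon$,*
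$$\log E^*(\tau,m)\asymp\log m+\tau m.$$

*(ii) For large $s$ and $\tau\ge2\log(s+1)$, every such procedure needs $E\ge\frac14\exp(\tau\sqrt s/2)$, even on instances whose features are independent fair signs under $q$ and whose dispersion is at most $\sqrt{2s}$.*

By (i), a number of environments polynomial in $m$ suffices exactly when $\tau=O((\log m)/m)$. The construction for (i) uses nearly collinear features. Part (ii) shows that the exponent $\tau\sqrt s$ also arises without collinearity.

**Extension to the finite-sample case.** Suppose we see two independent observations $v_e,v_e'$ from each of $E$ Gaussian environments, and $E$ draws from $q$. When $q$ is pooled, the $v_e$ serve as these draws. Let $\hat\Sigma$ be their empirical second moment matrix. Let $\hat G^c$ be the symmetric part of
$$\frac1E\sum_e(v_ev_{e,c}-\hat\Sigma\mathbf 1_c)(v'_ev'_{e,c}-\hat\Sigma\mathbf 1_c)^\top.$$
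Run Algorithm 1 with the inner product given by $\hat\Sigma$ and the operators $\hat C^c=\hat\Sigma^{-1}\hat G^c$. In (2), take $B=8K^3$ and $m=2K\sqrt s$.

Write $c_K$ for constants that depend only on $K$. The heterogeneity measure of Wu et al. is
$$\mu(T)=\mathbb E_\pi\mathbb E_{p_e(x^T)}\mathrm{KL}\big(p_e(y\mid x^T)\,\|\,\bar p(y\mid x^T)\big),$$
where $\bar p$ is the pooled law.

**Theorem 3 (Two observations per environment).** *Under Assumptions 1 and 3, let $S$ have coupling at most $\tau$. Let $\varepsilon,\gamma\in(0,1)$, and suppose*
$$E\ge c_K\,\gamma^{-1}p^3s\,(128K^3/\varepsilon)^{4+256K\tau\sqrt s}.$$
*With probability at least $1-\gamma$, the output satisfies (4) and $\mu(\hat T)\le c_Ks\varepsilon$, and the algorithm uses $O(Ep^3)$ arithmetic operations and at most $s$ eigendecompositions of size $p+2$.*

If every proper subset of $S$ has $\mu(T)\ge\mu_{\min}$, then taking $\varepsilon<\mu_{\min}/(c_Ks)$ gives $\hat T=S$. Under uniqueness, the algorithm therefore computes the set on which the posterior of Wu et al. concentrates. It fits no per-environment model, so it needs no assumption on estimation bias.

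**Discussion on relaxations of conditions.** With exact moments, the size of the coupling stops mattering. Only its finiteness does.

**Theorem 4 (Computational threshold).** *Suppose the input is a finite list of nondegenerate Gaussian environments with rational moments and weights, together with a choice of reference.*

*(i) If some invariant set has $\rho<1$, a deterministic polynomial-time algorithm returns an invariant set contained in every such set.*

*(ii) If $\rho=1$ is allowed, finding an invariant set when one exists is NP-hard, even with two environments and $K=4$. Under the exponential time hypothesis, no algorithm runs in time $F(s)p^{o(s)}$ for any function $F$. Both claims also hold for finding $T$ with $\nu(T)\le c_0p^{-6}$, where $c_0>0$ is an absolute constant.*

At inverse-polynomial accuracy and fixed $K$, Theorem 3 gives total time $p^{O(\sqrt s)}$ for any fixed $\rho<1$. Under the exponential time hypothesis, Theorem 4 rules out $p^{o(s)}$ at $\rho=1$.

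## 4 Examples

**Proposition 1.** *Parts (a) and (b) hold in both the general and the Gaussian model.*

*(a) If $q$ is pooled and the upstream and downstream factors are independent under $\pi$, then $\rho=0$.*

*(b) Let $q$ be an environment. Suppose that, given any upstream factor different from that of $q$, the downstream factor equals that of $q$ with probability at least $\theta$. Then $\rho\le\sqrt{1-\theta}$.*

*(c) In the Gaussian model, let $q$ be an environment. If the support of $\pi$ is the product of a set of upstream parameters and a set of downstream parameters, then $\rho<1$.*

Experiments that each alter only one of the two factors satisfy (b) with $\theta=1$. Part (c) allows any dependence between the two factors, provided that no combination of them is excluded.

For a causal reading, take an acyclic structural model in which the mechanism of $y$ is fixed and its noise is independent of its ancestors. The set $S$ of ancestors is then invariant. If it has $\rho<1$, Theorem 4(i) returns an invariant set made only of ancestors. Being invariant, this set contains the population output of invariant causal prediction. Whenever that exhaustive method identifies all parents, one regression on our output gives the causal coefficients. The graph may be dense and unfaithful.

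## 5 Discussion

The correlation between upstream and downstream shifts controls both the computation and the number of environments that invariant prediction requires. With exact Gaussian moments, worst-case hardness is confined to perfect correlation. For general distributions, a fractional power of the between-environment covariance attains the optimal exponent.

The results have limits:

1. Theorem 1 uses exact environment laws. The running-time and finite-sample guarantees are for Gaussian environments.
2. The lower bounds are not Gaussian. We do not know whether the exponent in Theorem 3 is optimal.
3. A design with one non-reference environment has $\rho=1$ whenever both parts of its shift are nonzero.
4. When several invariant sets exist, the output need not be the most predictive one.

## A Related works

Methods with guarantees under general interventions search over subsets. They do so by testing (Peters et al., 2016), penalized regression (Fan et al., 2024), posterior enumeration (Wu et al., 2025) or mixed-integer programming (Zhang et al., 2026). Mogensen et al. (2022) use minimal invariant sets to find ancestors under faithfulness.

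Gu et al. (2025) proved NP-hardness for invariance of regression coefficients. Theorem 4(ii) is a variant of their result for full conditional invariance, included to locate the threshold. Known efficient methods assume additive interventions on a fixed linear system (Rothenhäusler et al., 2019; Wang et al., 2024), or that small subsets expose the spurious features (Gu et al., 2025). Montagna and Locatello (2026) identify the whole graph from three environments, assuming faithfulness and fixed invertible mechanisms. These conditions can hold with very few environments, and they are not comparable with ours.

Independent changes of mechanisms were used to orient edges by Ghassami et al. (2018) and Huang et al. (2020). Guo et al. (2023) showed that such independence is visible in pairs of observations from one environment. Our use of pairs, and the intuition for $\rho=0$, come from that line of work. The orthogonality of marginal and conditional perturbations is classical, as in the theory of cuts (Barndorff-Nielsen, 1978). Lemma 1 uses standard complex interpolation. To our knowledge, the guarantees for every $\rho<1$, the use of fractional powers for selection, and the exponent $\tau m$ are new.

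## B Additional details for Sections 2 and 4

### B.1 Bounds on the dispersion

Let $q$ have a density in $[1/K,K]$ with respect to a product measure $q_0$, and let $h\in H_S\ominus H_T$. The Efron–Stein inequality, applied conditionally on $x^T$, gives
$$\|h\|^2=\min_{h'\in H_T}\|h-h'\|^2\le K\sum_{j\in S\setminus T}\mathbb E_{q_0}\mathrm{Var}_{q_0}(h\mid x^{-j},y)\le K^2\sum_{j\in S\setminus T}\|D_jh\|^2.$$
In the Gaussian model the same chain holds with middle term $K\sum_{j\in S\setminus T}h_j^2$. In both cases $m=K\sqrt s$ works.

### B.2 Proof of Proposition 1

In both models, $u_e$ is determined by the upstream factor, and it vanishes when that factor equals the one under $q$. In the general model,
$$\langle d_e,g\rangle=\int g\;p_e(x^S,y)\,\big[p_e(x^{-S}\mid x^S,y)-q(x^{-S}\mid x^S,y)\big].$$
In the Gaussian model, put $w=(I-P_S^+)g$ and $\ell_e=\mathbb E_{p_e}[w\mid x^S,y]$. The function $\ell_e$ is affine and is determined by the downstream factor. For $c\in S^+$ we have $\langle d_e^c,g\rangle=\mathbb E_{p_e}[\ell_ev_c]$.

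(a) By independence, the downstream factor of $q$ is the average downstream factor. In the Gaussian model, $\mathbb E_\pi\ell_e=\mathbb E_q[w\mid x^S,y]$ is then affine and orthogonal to $H_S^+$, so it is zero. In both models, $d_e$ thus has mean zero given the upstream factor. Hence $\rho=0$.

(b) In both models, $d_e=0$ when the downstream factor equals that of $q$. Let $\Omega$ be the complementary event. Then $\mathbb E_\pi[\langle u_e,f\rangle^21_\Omega]\le(1-\theta)\mathbb E_\pi\langle u_e,f\rangle^2$, and Cauchy–Schwarz gives the claim.

(c) Write $P=P_S^+$ and fix $c\in S^+$. By continuity, the range of $C=C^c$ is the span of the shifts over the support of $\pi$. The environment that combines the upstream factor of $e$ with the downstream factor of $q$ lies in the support, and its shift is $P\delta_e^c$. So $P$ preserves the range of $C$, and hence its kernel.

It follows that $C'=PCP+(I-P)C(I-P)$ vanishes on $\ker C$. In finite dimensions this gives $C\succeq aC'$ for some $a\in(0,1]$. Take $f=Pf$ and $g=(I-P)g$ with $\langle f,Cf\rangle=\langle g,Cg\rangle=1$. Evaluating at $f\pm g$ gives $|\langle f,Cg\rangle|\le1-a$. ∎

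## C Proofs

### C.1 Preliminary lemmas

We use three classical facts.

- **Löwner–Heinz.** If $0\preceq M\preceq N$, then $M^a\preceq N^a$ for $0\le a\le1$.
- **Borel–Carathéodory.** If $\psi$ is analytic on $|w|\le r$ and $\psi(0)=0$, then $|\psi(w)|\le\frac{2|w|}{r-|w|}\sup_{|w'|\le r}\operatorname{Re}\psi(w')$ for $|w|<r$.
- **Numerical radius.** On a complex Hilbert space, $\|A\|\le2\sup_{\|u\|=1}|\langle Au,u\rangle|$.

**Lemma 1.** *Let $M,N$ be bounded, positive, invertible operators with $e^{-t}N\preceq M\preceq e^tN$, where $t>0$. If $0<\alpha\le\frac14\min(1,1/t)$, then*
$$\|M^\alpha N^{-\alpha}-I\|\le16\alpha t.$$

**Proof.** Complexify the space and let $F(w)=M^wN^{-w}$, an entire function. Suppose $a=\operatorname{Re}w$ satisfies $|a|\le1/2$. Löwner–Heinz, applied to $M,N$ or to their inverses, gives $M^{2a}\preceq e^{2|a|t}N^{2a}$. Imaginary powers are unitary, so
$$\|F(w)\|^2=\|N^{-a}M^{2a}N^{-a}\|\le e^{2|a|t}.$$
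Put $r=\frac12\min(1,1/t)$. For a unit vector $u$, let $\psi(w)=\langle F(w)u,u\rangle-1$. Then $\psi(0)=0$, and $\operatorname{Re}\psi\le e^{rt}-1\le2rt$ on $|w|\le r$. Since $\alpha\le r/2$, Borel–Carathéodory gives $|\psi(\alpha)|\le8\alpha t$. The numerical radius bound completes the proof. ∎

Write $P=P_S^+$ and $C'=PCP+(I-P)C(I-P)$. Definition 1 gives $(1-\rho)C'\preceq C\preceq(1+\rho)C'$. So if $S$ is invariant with coupling at most $\tau$, then
$$R_SC=0,\qquad e^{-\tau}C'\preceq C\preceq e^\tau C'.\tag{5}$$
The next lemma applies in both models.

**Lemma 2.** *Let $0\preceq C\preceq BI$ satisfy (5), let $S$ have dispersion at most $m$, and let $0<\varepsilon\le B$. Choose $\alpha,\lambda$ by (2). Let $\hat C$ be self-adjoint and of finite rank, with $\|\hat C-C\|\le\lambda/(64m)$. At any $T\subseteq S$, Algorithm 1 either stops with $\|R_TCR_T\|\le\varepsilon$ or adds an element of $S\setminus T$.*

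**Proof.** Rescale so that $B=1$, and put $\eta=1/(64m)$. Since $\|\hat C-C\|\le\eta\lambda\le\varepsilon/4$, the claim about stopping holds. If the algorithm does not stop, it finds a unit vector $f$ in the range of $R_T$ with $\langle f,Cf\rangle\ge\varepsilon/4$.

*Step 1: compare with the decoupled operator.* Let $Q=I-P_T$, and set
$$M=Q\hat CQ+\lambda I,\qquad N=QC'Q+\lambda I.$$
The operator $M$ lies between $1-\eta$ and $1+\eta$ times $QCQ+\lambda I$. By (5), $e^{-t}N\preceq M\preceq e^tN$ with $t=\tau+2\eta$. By (2), $\alpha\le1/4$ and
$$\alpha t<\frac1{128m}+\frac1{128m}=\frac1{64m}.$$
Put $g_0=N^\alpha f$. The algorithm computes $g=M^\alpha N^{-\alpha}g_0$, so Lemma 1 gives
$$\|g-g_0\|<\frac{\|g_0\|}{4m}.\tag{6}$$

*Step 2: locate $g_0$.* Since $T\subseteq S$, the projections $P$ and $Q$ commute, and $Pf=Qf=f$. Hence $g_0=(A+\lambda I)^\alpha f$, where $A=QPCPQ$. By (5), $PC=P_SC$. The range of $A$ therefore lies in $H_S\ominus H_T$. The function $a\mapsto(a+\lambda)^\alpha-\lambda^\alpha$ vanishes at zero, so
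$$g_0=\lambda^\alpha f+h\qquad\text{with }h\in H_S\ominus H_T.$$

*Step 3: bound $h$ from below.* Since $0\preceq A\preceq I$ and $2\alpha\le1$,
$$\|g_0\|^2=\langle f,(A+\lambda I)^{2\alpha}f\rangle\ge\langle f,Af\rangle=\langle f,Cf\rangle\ge\varepsilon/4.$$
Also $\lambda^\alpha=\sqrt\varepsilon/4$. Thus $\|h\|\ge\|g_0\|/2>0$, and in particular $T\ne S$.

*Step 4: compare features.* For $j\notin T$ we have $D_jf=0$, so $D_jg_0=D_jh$. This vanishes when $j\notin S$. By the dispersion bound, its norm is at least $\|g_0\|/(2m)$ for some $j\in S\setminus T$. By (6), $\|D_jg\|$ exceeds $\|g_0\|/(4m)$ for that feature and is below this value for every $j\notin S$. ∎

### C.2 Proof of Theorem 1

The operators $\delta_e\otimes\delta_e$ are independent, with mean $C$ and Hilbert–Schmidt norm at most $B$. Hence $\mathbb E\|\hat C-C\|_{\mathrm{HS}}\le B/\sqrt E$. Replacing one environment changes $\hat C$ by at most $\sqrt2B/E$ in this norm. By McDiarmid's inequality, with probability at least $1-\gamma$,
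$$\|\hat C-C\|\le\frac{B\big(1+\sqrt{\log(1/\gamma)}\big)}{\sqrt E}.$$
Since $(B/\lambda)^2=(16B/\varepsilon)^{4+128\tau m}$, the assumed bound on $E$ makes the right side at most $\lambda/(64m)$. Apply Lemma 2 inductively from $T=\emptyset$. ∎

### C.3 Proof of Theorem 2

The upper bound in (i) is Theorem 1. Both lower bounds use a finite feature space and an outcome $y\in\{\pm1\}$ with $\mathbb E_q[y\mid x]\in\{0,\frac12\}$. Then $q(y\mid x)\ge1/4$, so every function $h$ of $x$ satisfies
$$\|D_jh\|^2\ge\tfrac12\,\mathbb E_q\mathrm{Var}_q(h\mid x^{-j}).\tag{7}$$

**Lemma 3.** *Let $\{a_\ell\}$ be indicator functions of $x$ with common mean $\bar a$, all vanishing where $\mathbb E_q[y\mid x]\neq0$. Suppose the indices are matched in pairs $\{\ell,\ell'\}$ with*
$$P_Sa_\ell=P_Sa_{\ell'}=(a_\ell+a_{\ell'})/2.$$
*Draw $\ell$ with probabilities whose ratio within each pair is at most $e^\tau$. Let $\delta_e=\pm(a_\ell-\bar a)$, with an independent fair sign. Then $q$ is the pooled law, $\|\delta_e\|\le1$, and $S$ is invariant with coupling at most $\tau$.*

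**Proof.** The first two claims follow from the fair sign and from $|\delta_e|\le1$. The event $\{P_Sa_\ell>0\}$ is determined by $x^S$ and contains the support of $a_\ell$. On this event, $y$ is a fair sign independent of $x$. Hence $P_S^+a_\ell=P_Sa_\ell$, which proves invariance.

Condition on the sign and the pair. Then $u_e$ is fixed, and $d_e$ is a fixed function times a random sign $\zeta$ with $|\mathbb E\zeta|\le\tanh(\tau/2)$. Cauchy–Schwarz gives $\rho\le\tanh(\tau/2)$, which is the coupling bound. ∎

**Part (i).** Let $k=\lfloor m/6\rfloor\ge4$. Under $q$, let $U$ be uniform on $\mathbb Z_{16k}$ and set
$$x_1=\lfloor U/2\rfloor,\qquad x_2=\lceil U/2\rceil\pmod{8k},\qquad\mathbb E_q[y\mid x]=\tfrac12\,1\{4k\le U<12k\}.$$
The two features determine $U$. For $|\ell|\le2k$, let $a_\ell$ indicate that $U\in\{\ell,\ell+2,\dots,\ell+2k-2\}$. These functions have mean $1/16$ and vanish where $\mathbb E_q[y\mid x]\ne0$.

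Consider two instances, each with weights proportional to $e^{-\tau|\ell|}$:

- $S=\{1\}$, with indices $-2k\le\ell\le2k-1$ and pairs $\{2i,2i+1\}$;
- $S=\{2\}$, with indices $-2k+1\le\ell\le2k$ and pairs $\{2i-1,2i\}$.

Lemma 3 applies to both. For a centered function $h(x_1)$, inequality (7) and the spectral gap of the cycle $\mathbb Z_{8k}$ give
$$\|D_1h\|^2\ge\tfrac18\,\mathbb E_q\big(h(x_1+1)-h(x_1)\big)^2\ge\tfrac12\sin^2\!\Big(\frac{\pi}{8k}\Big)\|h\|^2\ge\frac{\|h\|^2}{32k^2}.$$
The same holds for $x_2$. So both instances have dispersion at most $6k\le m$.

The function $f=y-\frac14$ is centered, has norm at most one, and satisfies $\langle f,a_\ell\rangle=-1/64$. Thus $\nu(\emptyset)\ge2^{-12}$ in both instances. For $\varepsilon<2^{-12}$, conclusion (4) forces $\hat T=S$, so the procedure must tell the instances apart.

The two laws of $\ell$ have the same normalizing constant $Z\ge ke^{-\tau k}$, and they differ only at $\ell=\pm2k$. Their total variation distance is $e^{-2\tau k}/Z\le e^{-\tau k}/k$. Success probability $3/4$ in both instances therefore requires $E\ge\frac k2e^{\tau k}$. This proves (i).

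**Part (ii).** Let $p=s+1$ and $k=\lfloor\sqrt p\rfloor$. Under $q$, let $x$ be uniform on $\{\pm1\}^p$ and let $\mathbb E_q[y\mid x]=\frac121\{\sum_ix_i>0\}$. Put $a=1\{\sum_ix_i\le-2k-2\}$. For $J\subseteq[p]$, let $a_J$ be $a$ evaluated after flipping the coordinates in $J$. If $|J|\le k+1$, then $a_J$ vanishes where $\sum_ix_i>0$.

Under $\pi_0$, include each coordinate in $J$ independently with probability $1/(1+e^\tau)$, and use the shift $\pm(a_J-\bar a)$. Let $\pi_j$ be $\pi_0$ conditioned on $|J\setminus\{j\}|\le k$. Lemma 3 applies to $\pi_j$, with $S_j=[p]\setminus\{j\}$ and pairs $\{J,J\triangle\{j\}\}$. By (7) and the Efron–Stein inequality, the dispersion is at most $\sqrt{2s}$. Since $\tau\ge2\log p$,
$$\mathrm{TV}(\pi_j,\pi_0)\le(pe^{-\tau})^{k+1}\le e^{-\tau\sqrt s/2},\qquad\pi_j(J=\emptyset)\ge\tfrac12.$$

We next show that small sets are far from invariant. Let $|T|\le p/2$ and $f=y-P_Ty$. Then $\|f\|\le1$ and
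$$\langle f,a\rangle=-\mathbb E_q[P_Ty\cdot P_Ta],$$
where both factors are nonnegative. By Chebyshev's inequality, $|\sum_{i\in T}x_i|\le\sqrt p$ with probability at least $1/2$. On this event, with $V=\sum_{i\notin T}x_i$,
$$P_Ty\ge\tfrac12\Pr(V>\sqrt p),\qquad P_Ta\ge\Pr(V\le-5\sqrt p).$$
The sum $V$ has at least $p/2$ terms. By the central limit theorem, both probabilities exceed a positive absolute constant for large $p$. Hence $\nu(T)>\varepsilon_0$ under every $\pi_j$, for some absolute $\varepsilon_0\in(0,2^{-12})$.

Under $\pi_j$, success thus requires $|\hat T|>p/2$ and $j\notin\hat T$. Any output meets these two conditions for at most half of the indices $j$. So for some $j$ they hold with probability at most $1/2$ under $\pi_0$. Under $\pi_j$, they then hold with probability at most $1/2+Ee^{-\tau\sqrt s/2}$. This proves (ii). ∎

### C.4 Proof of Theorem 3

*Step 1: estimate the moments.* Put $a_e=v_ev_{e,c}-\Sigma\mathbf 1_c$, and define $a_e'$ from $v'_e$ in the same way. Given the environment, these vectors are independent with mean $\Delta_e\mathbf 1_c$. Hence $\mathbb E[a_ea_e'^\top]=G^c$, and $\|G^c\|\le K^2$.

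Over all $c$, the matrix $\hat\Sigma$ and the averages of $a_e$, $a_e'$ and $a_ea_e'^\top$ have $O(p^3)$ entries. Each entry has variance at most $c_K/E$. By Markov's inequality, with probability at least $1-\gamma$,
$$\|\hat\Sigma-\Sigma\|+\max_c\|\hat G^c-G^c\|\le\xi:=\big(c_Kp^3/(\gamma E)\big)^{1/2}.$$
We work on this event. The assumed bound on $E$ makes $\xi$ at most any prescribed $K$-dependent multiple of $\lambda/m$. In particular, $(2K)^{-1}I\preceq\hat\Sigma\preceq2KI$. All norms below are therefore equivalent up to factors $c_K$. By Appendix B.1, the dispersion in the estimated inner product is at most $m=2K\sqrt s$.

*Step 2: transfer (5) to the estimated inner product.* Let $(\Pi_1,\Pi_2,\Pi_3)=(P_S,R_S,I-P_S^+)$, and let hats denote their counterparts under $\hat\Sigma$. The projection onto a coordinate subspace with inclusion matrix $L$ is $L(L^\top\Sigma L)^{-1}L^\top\Sigma$. This is $c_K$-Lipschitz in $\Sigma$. Thus $W=\sum_i\Pi_i\hat\Pi_i$ satisfies
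$$W\hat\Pi_i=\Pi_iW,\qquad\|W-I\|\le c_K\xi\le1.$$
For $c\in S^+$, put $\tilde C^c=\hat\Sigma^{-1}W^\top G^cW$. In the estimated inner product, this operator is positive semidefinite with norm at most $8K^3$. Its quadratic form at $f$ equals that of $C^c$ at $Wf$. Because $W\hat\Pi_i=\Pi_iW$, it satisfies (5) for the estimated projections. Moreover,
$$\|\hat C^c-\tilde C^c\|\le c_K\xi\le\lambda/(64m).$$

*Step 3: run the algorithm.* While $T\subseteq S$, the chosen coordinate $c$ lies in $S^+$. Lemma 2, applied to $\tilde C^c$, shows that each added feature is in $S$ and that the algorithm stops within $s$ rounds. At termination,
$$\frac{\hat r_T^\top\hat G^c\hat r_T}{\hat r_T^\top\hat\Sigma\hat r_T}\le\frac\varepsilon2\qquad\text{for all }c\in T^+.$$
The denominator is at least $1/(2K)$, and $\|\hat r_T-r_T\|\le c_K\xi$. Hence $\nu(T)\le\varepsilon/2+c_K\xi\le\varepsilon$. Forming the estimates takes $O(Ep^3)$ operations. Each round takes $O(p^3)$ operations and one eigendecomposition.

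*Step 4: bound $\mu$.* The pooled conditional minimizes the average divergence that defines $\mu(T)$. So we may bound $\mu(T)$ using the linear Gaussian model fitted under $q$.

Let $\sigma^2$ and $\sigma_e^2$ be the residual variances under $q$ and $p_e$. Both lie in $[1/K,K]$. Let $b_e$ be the mean squared difference between the two regression functions under $p_e$. The divergence in environment $e$ equals
$$\frac12\Big(\frac{\sigma_e^2}{\sigma^2}-1-\log\frac{\sigma_e^2}{\sigma^2}\Big)+\frac{b_e}{2\sigma^2}.$$
Put $z_e=(\Delta_er_T)_{T^+}$. The Euclidean norms $|r_T|$ and $|z_e|$ are at most $c_K$. The normal equations give $b_e\le K|z_e|^2$ and $\sigma_e^2-\sigma^2=r_T^\top\Delta_er_T-b_e$. So the divergence is at most $c_K|z_e|^2$. Averaging over $e$ gives $\mu(T)\le c_K(|T|+2)\nu(T)$. ∎

### C.5 Proof of Theorem 4

**Part (i).** Start from $T=\emptyset$. If (3) holds in every environment, return $T$. Otherwise choose a $c\in T^+$ for which it fails. Let $g$ be the orthogonal projection in $H$ of $r_T$ onto $\mathcal V=\operatorname{span}_e\{\delta_e^c\}$. Add to $T$ every feature with a nonzero coefficient in $g$, and repeat.

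Let $S$ be any invariant set with $\rho<1$, and suppose inductively that $T\subseteq S$. By (5), $C^c$ and its decoupled version have the same kernel, and hence the same range $\mathcal V$. So $P=P_S^+$ preserves $\mathcal V$ and commutes with the projection onto it. Since $Pr_T=r_T$, we get $g\in P\mathcal V$. Invariance of $S$ gives $P\mathcal V\subseteq H_S$. Thus every added feature is in $S$.

By the choice of $c$, we have $\langle r_T,g\rangle=\|g\|^2>0$. Since $r_T\perp H_T$, it follows that $g\notin H_T$, so at least one feature is added. There are at most $p$ rounds. Each consists of rational linear algebra on the original input, so the total time is polynomial.

**Part (ii).** Take a graph on $[p]$ and an integer $1\le s\le p$. We construct two equally likely, centered environments.

In the first, which is the reference, $x\sim N(0,I)$ and $y$ is $p^{-1}\sum_jx_j$ plus independent standard Gaussian noise. The covariance of $(x,y)$ has eigenvalues in $[0.38,2.62]$, and $r_T=y-p^{-1}\sum_{j\in T}x_j$.

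The second environment adds $\Gamma/(10(p+1))$ to this covariance, where $\Gamma$ is symmetric with
$$\Gamma_{jk}=1\{j=k\text{ or }j\sim k\},\qquad\Gamma_{jy}=s/p,\qquad\Gamma_{yy}=s^2/p^2.$$
The added matrix has norm at most $0.1$, so $K=4$ works. We have
$$(\Gamma r_T)_y=\frac{s(s-|T|)}{p^2},\qquad(\Gamma r_T)_j=\frac{s-|\{k\in T:k=j\text{ or }k\sim j\}|}{p}.$$
By (3), the invariant sets are exactly the cliques of size $s$. For any other $T$, one of these quantities with index in $T^+$ has absolute value at least $p^{-2}$. Hence $\nu(T)>c_0p^{-6}$ for an absolute constant $c_0>0$.

Finding an $s$-clique when one exists is NP-hard. Under the exponential time hypothesis, it cannot be done in time $F(s)p^{o(s)}$ for any function $F$ (Chen et al., 2006). ∎
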